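# On Least Median Squares with Several Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the cost of least median-of-squares regression depends on the number of dependent variables. Given $n$ observations with $q\ge1$ predictors and $m\ge2$ responses, where $q$ and $m$ are fixed, we seek the affine map that minimizes the $k$th smallest Euclidean residual. Such a map has $D=(q+1)m$ parameters. We give an exact algorithm with running time $\tilde O(n^{q+1}k^{D-q-1})$, and a randomized $(1+\varepsilon)$-approximation algorithm with running time $\tilde O(n^{q+1}/(k\varepsilon^{D-q}))$. Under the Strong Exponential Time Hypothesis (SETH), the smaller of these bounds has the optimal exponent whenever $k\le\lceil n/2\rceil$ and $1/\varepsilon$ grow as fixed positive powers of $n$. We also show that the thinnest cylinder containing half of $n$ points in $\mathbb R^3$ can be approximated in near-linear time for fixed $\varepsilon$, whereas computing it exactly takes $n^{4-o(1)}$ time under SETH.

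## 1 Introduction

A regression estimator is useful on contaminated data only if it can ignore a large part of its input. The least median-of-squares (LMS) estimator [Rou84] does this by minimizing the median residual, or more generally the $k$th smallest one. Erickson, Har-Peled and Mount [EHM06] studied its cost for $n$ points in $\mathbb R^d$ with one dependent coordinate. They compute the optimum in $O(n^d\log n)$ time and a $(1+\varepsilon)$-approximation in $\tilde O(n^d/(k\varepsilon))$ time. For the median, approximation thus saves one factor of $n$.

In these bounds $d$ is both the number of parameters of a fit and the number of points that determine one. The two numbers differ as soon as there are several dependent variables. For example, an affine map between two images has six parameters but is determined by three point matches. Which number governs the running time?

Formally, let $P$ be a multiset of $n$ points $(x_i,y_i)\in\mathbb R^q\times\mathbb R^m$. A *fit* is an affine map $\theta:\mathbb R^q\to\mathbb R^m$, and its $i$th *residual* is $y_i-\theta(x_i)$. The *radius* of a fit is the $k$th smallest Euclidean norm of a residual. We seek a fit of minimum radius $r^*$. The fits form a space of dimension $D=(q+1)m$. If distances are measured perpendicular to the graph of $\theta$, the problem becomes that of finding the thinnest cylinder around a $q$-flat that contains $k$ points.

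General methods for robust fitting enumerate the critical points of an arrangement in $\mathbb R^D$, in about $n^{D+1}$ time [EAKA12]. Testing every fit through $q+1$ data points gives a constant-factor approximation in $O(n^{q+2})$ time, and sampling one of the points, as in [EHM06], reduces this to $\tilde O(n^{q+2}/k)$. Coresets give fast approximations for cylinders when there are few outliers [HW04, AHY08], and sampling does so when the number of outliers may be exceeded [Din20]. Here the number of outliers may be linear, and it must be respected exactly. The case $q=0$ is the smallest $k$-enclosing ball, which can be found in $\tilde O(nk^{m-1})$ time [EE94]; see [HM05] for exact and approximate algorithms in the plane.

In this paper we show that for fixed $q\ge1$ and $m\ge2$, a $(1+\varepsilon)$-approximation can be computed in time

$$\tilde O\!\left(\frac{n^{q+1}}{k}\,\min\{k,1/\varepsilon\}^{D-q}\right),\tag{1}$$

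and that the bound for $\varepsilon=1/k$ suffices for an exact solution. Setting $m=1$ in (1) gives the two bounds of [EHM06]. For the median, the exact problem costs about $n^{(q+1)m}$. The approximate problem costs about $n^q$, whatever the number of responses, times a factor of $1/\varepsilon$ for each of the remaining $D-q$ parameters. For affine maps of the plane, the two bounds are $n^6$ and $n^2/\varepsilon^4$.

We also show that the exponent in (1) is optimal for $k=\lceil n^\alpha/2\rceil$ and $\varepsilon=n^{-\beta}$, for all rational $0<\alpha\le1$ and $\beta>0$, under the following standard assumption [IP01].

**Conjecture 1.1 (SETH).** *For every $\gamma>0$ there is an $h$ such that no bounded-error algorithm solves $h$-SAT on $\nu$ variables in $O(2^{(1-\gamma)\nu})$ time.*

The same argument shows that the bound $nk^{m-1}$ for the smallest $k$-enclosing ball has the optimal exponent. Earlier lower bounds for related problems rest on affine degeneracy [EHM06, MOP26] or on 3SUM [AH08]. The 3SUM hypothesis has been refuted [AV26]; for subsequent work on geometric problems, see [Fis26, FGC26].

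The main difficulty in the lower bound is curvature. A unit sphere resembles a hyperplane, to precision $\varepsilon$, only in a region of diameter about $\sqrt\varepsilon$. Many approximation algorithms exploit this to halve the exponent of $1/\varepsilon$ [AFM17], and a reduction that treats spheres as hyperplanes loses about half of the exponent. Our reduction instead works in curved coordinates whose level sets are unit spheres. It encodes truth assignments by residues modulo primes, an idea that goes back to Stockmeyer and Meyer [SM73]. The new ingredients are that these congruences survive in the Taylor expansions of the curved coordinates, and that the effect of curvature on the count can be cancelled by additional data points.

Section 2 fixes notation. Sections 3 and 4 give the exact and approximation algorithms, and Section 5 gives the lower bounds.

## 2 Terminology and Notation

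Throughout, $q$ and $m\ge2$ are constants, and $q\ge1$ except in Section 5. The notation $\tilde O$ hides powers of $\log(n/\varepsilon)$. We write $e_1,\dots,e_q$ for the standard basis of $\mathbb R^q$, and put $e_0=0$. The *site* of a point $(x,y)$ is $x$. An *optimal set* is a set of $k$ data points on which some fit has all residual norms at most $r^*$.

Our algorithms use a real RAM with constant-time operations on semialgebraic sets of constant complexity [BPR06], and the usual operations for compressed quadtrees [Har11]. On $O(\log n)$-bit integer inputs they run on a word RAM with polylogarithmic overhead. The lower bounds are for the word RAM and use such inputs.

To handle degenerate data, we introduce the *auxiliary points* $(e_j,0)$, for $0\le j\le q$, which are never counted. A *frame* $B$ is a set of $q+1$ data or auxiliary points with affinely independent sites, and $\theta_B$ is the fit through them. Any set of data points with affinely independent sites extends to a frame by adding auxiliary points.

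Suppose the residuals are prescribed at $q$ points with affinely independent sites. The fits with these residuals are exactly

$$x\mapsto\theta'(x)+\ell(x)\,v,\qquad v\in\mathbb R^m,\tag{2}$$

where $\theta'$ is any one of them, and $\ell$ is a nonzero affine function vanishing at the $q$ sites.

**Lemma 2.1.** *Every finite set of vectors contains a basis of its span in which all of its vectors have coefficients of absolute value at most 1.*

This well-known fact follows from Cramer's rule, applied to a basis of maximum volume.

## 3 Exact Algorithms

For a set $S$ of data points, let $\rho(S)=\min_\theta\max_{i\in S}\|y_i-\theta(x_i)\|$. We first show that few small sets can be fitted well.

**Lemma 3.1.** *Given $r_0$ with $0<r^*\le r_0\le2r^*$, we can list, in $\tilde O(n^{q+1}k^{D-q-1})$ time, a family that includes every set $S$ with $|S|\le D$ and $\rho(S)\le r_0$.*

*Proof:* For a frame $B$, let $\mathrm{Near}(B)$ consist of the data points whose residuals under $\theta_B$ have maximum norm at most $(q+2)r_0$. These residuals lie in a cube that can be covered by $O(1)$ balls of radius $r^*/2$. Each ball contains fewer than $k$ of them, since otherwise a translate of $\theta_B$ would have radius less than $r^*$. Hence $|\mathrm{Near}(B)|=O(k)$.

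Suppose $\theta$ fits $S$ to within $r_0$. Apply Lemma 2.1 to the vectors $(1,x_i)$, $i\in S$, and extend the chosen points to a frame $B$ by auxiliary points. The affine map $\theta-\theta_B$ has norm at most $r_0$ at the chosen sites, and therefore at most $(q+1)r_0$ at every site of $S$. Thus $S\subseteq\mathrm{Near}(B)$.

For every frame $B$, we list all sets of size at most $D$ that consist of the data points of $B$ and further members of $\mathrm{Near}(B)$. The frames with $s\le q+1$ data points contribute $O(n^sk^{D-s})=O(n^{q+1}k^{D-q-1})$ sets.

It remains to compute the sets $\mathrm{Near}(B)$. Fix $q$ members of the frame. By (2), each choice $b$ of the last member corresponds to a point $v_b\in\mathbb R^m$. A data point $i$ lies in $\mathrm{Near}(B)$ exactly when $v_b$ lies in a certain axis-parallel cube, except that if $\ell(x_i)=0$ the answer does not depend on $b$. A range tree reports all $O(nk)$ such pairs in $\tilde O(nk)$ time. The total is $\tilde O(n^{q+1}k)$, which is within the bound because $D\ge q+2$. ∎

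The next lemma combines standard tools from [BPR06] with parametric search [Meg83]. Its point is that the running time depends only on the size of the family.

**Lemma 3.2.** *Let $f_1,\dots,f_n:\mathbb R^D\to[0,\infty)$ be continuous semialgebraic functions of constant complexity. Put $\rho(S)=\inf_\theta\max_{i\in S}f_i(\theta)$ and $r^*=\min_{|I|=k}\rho(I)$. Suppose we are given $r_0\ge r^*$ and a family $\mathcal F$ that includes every $S$ with $|S|\le D$ and $\rho(S)\le r_0$. Then we can compute $r^*$, and a set $I$ attaining it, in $\tilde O(n+|\mathcal F|)$ time.*

*Proof:* We first decide whether $r^*\le r$, for a given $r\le r_0$. Let $r_i=r+\eta_i$, where $1\gg\eta_1\gg\dots\gg\eta_n>0$ are symbolic infinitesimals. Then $\rho(I)\le r$ if and only if
$$Q_I=\{\theta: f_i(\theta)\le r_i\text{ for all }i\in I\}$$
is nonempty. Let $Z_S=\{\theta:f_i(\theta)=r_i\text{ for all }i\in S\}$. If $|S|=D-1$, then $\dim Z_S\le1$. Indeed, the values over which the map $(f_i)_{i\in S}$ has a fiber of larger dimension lie in the zero set of a nonzero polynomial, and $(r_i)_{i\in S}$ avoids that set.

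Suppose $|I|=k$ and $Q_I\neq\emptyset$. Choose $\theta\in Q_I$ whose set $S\subseteq I$ of tight constraints is maximal. If $|S|\ge D-1$, then $\theta$ lies on one of the curves just described. Otherwise, the connected component of $Z_S$ through $\theta$ lies entirely in $Q_I$. This is because its intersection with $Q_I$ is closed, and is also relatively open by the maximality of $S$.

For each $S\in\mathcal F\cup\{\emptyset\}$ with $|S|\le D-1$, let $L(S)=\{j\notin S:S\cup\{j\}\in\mathcal F\}$. These lists have total size $O(|\mathcal F|)$, and $I\subseteq S\cup L(S)$ whenever $S\subseteq I$. We process them as follows.

- If $|S|<D-1$, pick a point in each component of $Z_S$, and count the constraints of $S\cup L(S)$ that it satisfies.
- If $|S|=D-1$, cut $Z_S$ into $O(1)$ points and monotone arcs. Each constraint of $L(S)$ holds on $O(1)$ intervals of each arc. Sort their endpoints to find a point that satisfies the most constraints of $S\cup L(S)$.

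Some count reaches $k$ if and only if $r^*\le r$.

This procedure consists of independent tests and sorts. Each test or comparison involves $O(1)$ functions and infinitesimals, so its outcome changes at only $O(1)$ computable values of $r$. Parametric search, with all the sorts run in parallel, therefore finds $r^*$ with polylogarithmically many calls. A final call at $r^*$ yields $I$. ∎

**Theorem 3.3.** *For fixed $q\ge1$ and $m\ge2$, an optimal fit can be computed deterministically in $\tilde O(n^{q+1}k^{D-q-1})$ time.*

*Proof:* Lemma 4.3 below, which does not use this section, with $A=P$ gives a fit of radius $r_0\le2r^*$ in $\tilde O(n^{q+1})$ time. If $r_0=0$, we are done. Otherwise, Lemmas 3.1 and 3.2 give an optimal set. Minimizing the largest residual norm on this set is a convex LP-type problem of fixed dimension, which takes linear time [CM96]. ∎

**Corollary 3.4.** *The radius of the thinnest cylinder around a $q$-flat that contains $k$ of $n$ points in $\mathbb R^{q+m}$ can be computed in $\tilde O(n^D)$ time.*

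*Proof:* Every $q$-flat is the graph of a fit over some coordinate subspace. For each such subspace, apply Lemma 3.2 to the point-to-flat distances, with $\mathcal F$ the family of all sets of size at most $D$. ∎

## 4 Approximation Algorithm

As in [EHM06], we sample a point of an optimal set and guess its residual. We then guess $q-1$ more points and their residuals, which leaves a problem about balls in $\mathbb R^m$. We solve that problem with the cube decomposition used in approximate range searching [AM00].

**Lemma 4.1.** *Given $n$ balls of arbitrary radii in $\mathbb R^m$, some $k$ of which share a point, we can find in $\tilde O(n\varepsilon^{1-m})$ time a point that lies in $k$ of the balls after their radii are multiplied by $1+\varepsilon$.*

*Proof:* Cover a ball of radius $R$ by $O(1)$ half-open dyadic cubes of side $\Theta(R)$. Repeatedly split every cube that meets its boundary and has diameter greater than $\varepsilon R$, and keep the final cubes that meet the ball. There are $O(\varepsilon^{1-m})$ of them. They are disjoint, they cover the ball, and they lie in the enlarged ball. A ball of radius zero is kept as a point.

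Any two dyadic cubes are nested or disjoint. We build a compressed quadtree on all the cubes, and find by one traversal a point that lies in the largest number of them. ∎

Guessing a residual to within $\varepsilon r$ takes $\varepsilon^{-m}$ tries. To reach the optimal exponent, we guess each residual after the first only to within its distance from the boundary of the allowed ball.

**Lemma 4.2.** *Let $A$ be a set of data points that meets some optimal set, and let $0<\varepsilon\le1/4$. Given $r\ge0$, in $\tilde O(|A|\,n^q\varepsilon^{-(D-q)})$ time we can either return a fit of radius at most $(1+4\varepsilon)r$, or correctly report that $r<r^*$.*

*Proof:* Assume first that $r>0$, and scale so that $r=1$. Let $G$ be a set of $O(\varepsilon^{-m})$ points that comes within distance $\varepsilon$ of every point of the unit ball. Let $W$ be a set that comes within distance $(1+2\varepsilon-\|w\|)/q$ of every $w$ with $\|w\|\le1+\varepsilon$. The shell in which $1+2\varepsilon-\|w\|$ lies between $s$ and $2s$ needs $O(s^{1-m})$ points. Summing over $s=\varepsilon,2\varepsilon,4\varepsilon,\dots$ gives $|W|=O(\varepsilon^{1-m})$.

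We try every point $a\in A$ with a residual from $G$, together with every $q-1$ further data or auxiliary points with residuals from $W$, provided the $q$ sites are affinely independent. In the family (2), the values of $v$ for which a data point has residual norm at most $1+2\varepsilon$ form a ball, the whole space, or the empty set. We count the whole spaces separately and apply Lemma 4.1 to the balls. If the family contains a fit of radius at most $1+2\varepsilon$, we obtain one of radius at most $(1+2\varepsilon)(1+\varepsilon)\le1+4\varepsilon$. The time is
$$\tilde O\big(|A|\,\varepsilon^{-m}(n\varepsilon^{1-m})^{q}\big),$$
and $m+q(m-1)=D-q$.

We must show that some family succeeds when $r^*\le1$. Let $I$ be an optimal set containing a point $a\in A$. Translate its fit by at most $\varepsilon$, so that the residual of $a$ lies in $G$. Call the result $\theta^*$, and call its residuals $w_i$. For $i\in I$, define
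$$s_i=1+2\varepsilon-\|w_i\|\ge\varepsilon,\qquad z_i=(x_i-x_a)/s_i.$$
Apply Lemma 2.1 to the vectors $z_i$. For each of the at most $q$ chosen points $b$, pick a residual in $W$ within distance $s_b/q$ of $w_b$. Extend these points and $a$ to a frame, giving the auxiliary points arbitrary residuals from $W$. Let $\theta$ be the fit with the chosen residuals.

The map $\theta-\theta^*$ vanishes at $x_a$, and its linear part $M$ satisfies $\|Mz_b\|\le1/q$ for each chosen $b$. Hence $\|Mz_i\|\le1$ for all $i\in I$, which says that $\|\theta(x_i)-\theta^*(x_i)\|\le s_i$. So $\theta$ has radius at most $1+2\varepsilon$, and it belongs to one of the families we tried.

If $r=0$, we take $G=W=\{0\}$ and $z_i=x_i-x_a$. The same argument applies, and all the balls are points. ∎

**Lemma 4.3.** *Given $A$ as in Lemma 4.2, we can compute a fit of radius at most $(1+\varepsilon)r^*$ deterministically in $\tilde O(|A|\,n^q\varepsilon^{-(D-q)})$ time.*

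*Proof:* After testing $r=0$, we may assume $r^*>0$. We first estimate $r^*$ to within a constant factor. Call a positive number a *candidate* if it is $\pm\sqrt m$ times a coordinate of a residual of $\theta_B$, for some frame $B$ that meets $A$.

Let $I$ be an optimal set containing $a\in A$. Apply Lemma 2.1 to the vectors $x_i-x_a$, $i\in I$, and extend the chosen points and $a$ to a frame $B$. At the sites of $I$, the fit $\theta_B$ differs from the optimal fit by at most $(2q+1)r^*$. Its largest residual norm on $I$ thus lies between $r^*$ and $(2q+2)r^*$. So some candidate lies in $[r^*,Cr^*]$, where $C=(2q+2)\sqrt m$.

Fix $q$ members of a frame, including a point of $A$, and sort the points $v_b$ that correspond to the last member by each coordinate. By (2), each coordinate of each residual is monotone in the corresponding order. The candidates therefore form $O(|A|n^q)$ sorted lists with constant-time access. We perform binary search on them, always testing the weighted median of the medians of the surviving sublists, using Lemma 4.2 with $\varepsilon=1/4$.

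After $O(\log n)$ tests, no candidate lies strictly between the largest failure and the smallest success $r_1$. Every failure is less than $r^*$, so $r_1\le Cr^*$. Also $r^*\le2r_1$. Bisecting $[r_1/C,2r_1]$ with $O(\log(1/\varepsilon))$ further tests, at accuracy $\varepsilon/10$, gives the required fit. ∎

**Theorem 4.4.** *For fixed $q\ge1$ and $m\ge2$, a fit of radius at most $(1+\varepsilon)r^*$ can be computed in $\tilde O(n^{q+1}/(k\varepsilon^{D-q}))$ time, with high probability.*

*Proof:* A random sample $A$ of $O((n/k)\log n)$ points meets a fixed optimal set with high probability. ∎

**Corollary 4.5.** *The thinnest cylinder around a $q$-flat that contains $k$ of $n$ points in $\mathbb R^{q+m}$ can be $(1+\varepsilon)$-approximated in $\tilde O(n^{q+1}/(k\varepsilon^{D-q+qm/2}))$ time, with high probability.*

*Proof:* Choose $O(\varepsilon^{-qm/2})$ linear $q$-subspaces so that every $q$-subspace is within angle $\sqrt\varepsilon$ of one of them. Apply Theorem 4.4 with each in turn as the predictor space. A residual norm is never less than the distance to the flat. For the optimal flat and a suitable subspace, it exceeds that distance by a factor of at most $1/\cos\sqrt\varepsilon\le1+\varepsilon$. Rescaling $\varepsilon$ completes the proof. ∎

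For $q=1$, $k=\Omega(n)$ and fixed $\varepsilon$, this is near-linear time in every fixed dimension. We do not claim that the exponent of $1/\varepsilon$ in this corollary is optimal.

## 5 Lower Bounds

In this section we allow $q=0$. For a unit vector $u\in\mathbb R^m$ and a small vector $v$, define
$$\psi_u(v)=\langle u,v\rangle+\sqrt{1-\|v\|^2+\langle u,v\rangle^2}-1.$$
For small $s$, the point $(1+s)u$ is within distance 1 of $v$ exactly when $s\le\psi_u(v)$. So $\psi_u$ is a curved version of the coordinate $\langle u,v\rangle$. The following lemma, proved in the appendix, lets us reward any Lipschitz function of it.

**Lemma 5.1.** *Fix an integer $g\ge4$, let $\delta$ be sufficiently small, and put $\varepsilon=\delta^g$. There are an integer constant $C=C(m,g)$ and an integer $k_0=O(\delta/\varepsilon)$ with the following property. For every rational unit vector $u$ and every $(1/\varepsilon)$-Lipschitz function $F:\mathbb R\to[0,\delta/\varepsilon]$, there is a multiset $Y(u,F)$ of $O(\delta/\varepsilon)$ points of $(\varepsilon/m)\mathbb Z^m$, all of norm at most 2, such that for every $r\in[1,1+\varepsilon]$ the number of its points within distance $r$ of $v$ is*

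*(a) at most $k_0$, if $\|v\|>\delta$;*

*(b) at most $k_0+F(\psi_u(v))+C$, if $\|v\|\le\delta$;*

*(c) at least $k_0+F(\psi_u(v))-C$, if $\|v\|\le\delta/(3m)$.*

*The multiset can be built with $\tilde O(\delta/\varepsilon)$ arithmetic operations and evaluations of $F$.*

### 5.1 Curved Coordinates

A *probe* is an integer vector $\xi=(x,\zeta)\in\mathbb Z^q\times\mathbb Z^{m-1}$. Its *site* is $x$, and its *direction* is the unit vector
$$u(\zeta)=\frac{(2\zeta,\;1-\|\zeta\|^2)}{1+\|\zeta\|^2}.$$
The probe defines a function $\varphi_\xi(\theta)=\psi_{u(\zeta)}(\theta(x))$ of fits near zero. Fix $g\ge4$, and let $\hat\varphi_\xi$ be its Taylor polynomial of degree $g$ at $\theta=0$. The error of this polynomial is $O(\|\theta(x)\|^{g+1})$.

Let $\xi_1,\dots,\xi_D$ be the probes in which each of $x$ and $\zeta$ is zero or a standard basis vector. The linear parts of their functions are the $D$ coordinates of $\theta(e_0),\dots,\theta(e_q)$, so they are linearly independent. Extend this list to $\xi_1,\dots,\xi_J$, so that the Taylor polynomials form a basis of the rational span of all the $\hat\varphi_\xi$. We call these the *basic* probes. They depend only on $q$, $m$ and $g$.

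**Lemma 5.2.** *There are integer polynomials $a_1,\dots,a_J$ and $\Delta\ge1$, depending only on $q$, $m$ and $g$, such that for every probe $\xi$,*
$$\Delta(\xi)\,\hat\varphi_\xi=\sum_{i=1}^J a_i(\xi)\,\hat\varphi_{\xi_i}.$$
*If $\xi\equiv\xi_j\pmod p$, then $\sum_i a_i(\xi)w_i\equiv\Delta(\xi_j)w_j\pmod p$ for all $w\in\mathbb Z^J$.*

*Proof:* By the binomial series, each coefficient of $\hat\varphi_\xi$ is a rational polynomial in $x$ and $u(\zeta)$, of degree at most $g$ in $u(\zeta)$. The coordinates of $\hat\varphi_\xi$ in our basis are fixed rational linear combinations of these coefficients. So we may take $\Delta$ to be a positive integer multiple of $(1+\|\zeta\|^2)^g$.

By uniqueness of coordinates, $a_j(\xi_j)=\Delta(\xi_j)$, and $a_i(\xi_j)=0$ for $i\ne j$. Integer polynomials preserve congruences, which gives the second claim. ∎

The reduction uses many more than $J$ probes. The lemma says that once the $J$ basic functions are known modulo a small unit, every probe reads an integer, and that this integer carries the residues we want. We can afford to guess those $J$ fractional parts.

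### 5.2 Exact and Approximate Fits

**Theorem 5.3.** *Fix $q\ge0$, $m\ge2$ and rationals $0<\beta\le\alpha\le1$. Let $k=\lceil n^\alpha/2\rceil$, $\varepsilon=n^{-\beta}$, and*
$$E=q+1-\alpha+\beta(D-q).$$
*Assume $E>1$, which always holds if $q\ge1$ or $\beta=\alpha$. Conjecture 1.1 implies that there is no $\gamma>0$ for which a bounded-error algorithm, given $P$ and $r$, distinguishes $r^*\le r$ from $r^*>(1+\varepsilon)r$ in $O(n^{E-\gamma})$ time. This holds even for $O(\log n)$-bit integer coordinates.*

*Proof:* Suppose there is such an algorithm. We may assume $\gamma<E-1$. We use it to solve an $h$-SAT formula on $\nu$ variables, for any fixed $h$.

*Parameters.* Fix an integer $g\ge\max\{4,12D/\gamma\}$, which determines $J$ and the polynomials of Lemma 5.2. Fix an integer $c$ such that, for all large $N$, the number $H=N^c$ bounds each of
$$\Delta(\xi),\qquad\textstyle\sum_i|a_i(\xi)|,\qquad1+\|x\|$$
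for all basic probes and all probes with coordinates in $[0,(2N)^h]$. Only then fix a large integer $t$ such that $\alpha t$ and $\tau=\beta t/g$ are integers and $\tau\ge4c$. Note that $c$ and $J$ do not depend on $t$. Put
$$n=N^t,\qquad\delta=N^{-\tau}\le H^{-4},\qquad\varepsilon=\delta^g=n^{-\beta},\qquad\lambda=\varepsilon/\delta.$$
All asymptotics refer to $N\to\infty$.

*Blocks and probes.* Split the variables evenly into $s$ blocks, of the following kinds:

- $\max\{0,(1-\alpha)t-1\}$ *coarse* blocks for the site $e_0$;
- $(1-\beta)t$ coarse blocks for each of the sites $e_1,\dots,e_q$;
- $(g-3)\tau$ *fine* blocks for each of the probes $\xi_1,\dots,\xi_D$.

Then $s\ge Et-1-3D\tau\ge(E-\gamma/2)t$ for large $t$. Let $N=2^{\lceil\nu/s\rceil}$, and encode the assignments of each block by numbers in $[0,N)$.

Name the blocks by distinct primes in $[N,2N]$. The *home* of a fine block is its probe. The home of a coarse block is any one of $\xi_1,\dots,\xi_D$ that has the block's site. For every set $T$ of $h$ blocks, the Chinese remainder theorem gives a probe $\xi_T$, with coordinates in $[0,(2N)^h]$, that is congruent modulo each $p\in T$ to the home of $p$. We use these probes and the basic ones, a constant number $K$ in all.

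*Allowed readings.* A *reading* is a pair of integers $(z,b)$. For a basic probe $\xi_j$, it is *allowed* if $\Delta(\xi_j)$ divides $b$. For $\xi_T$, we decode a value for each block $p\in T$:

- if $p$ is coarse, the value is $z\bmod p$;
- if $p$ is fine with home $\xi_j$, the value is $b\,\Delta(\xi_j)^{-1}\bmod p$.

The inverse exists because $\Delta(\xi_j)$ is a positive constant and $p\ge N$. The reading is allowed if these values encode assignments that satisfy all clauses whose variables lie in the blocks of $T$.

*The point set.* We build one instance for each vector $\sigma\in[0,1)^J$ whose entries are multiples of $H^{-4}$. For each probe, define
$$R_\xi(y)=\Delta(\xi)\,y/\lambda-\sum_i a_i(\xi)\sigma_i.$$
For an integer $z$, let $G_{\xi,z}$ be the set of reals $y$ such that $R_\xi(y)$ is within $H^{-2}$ of some $b$ with $(z,b)$ allowed. Let $A=2KC+1$, and define
$$F_{\xi,z}(y)=\max\{0,\;A-\operatorname{dist}(y,G_{\xi,z})/\varepsilon\},$$
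which is identically zero if $G_{\xi,z}$ is empty.

Let $e$ be a coordinate unit vector of $\mathbb R^m$, and let $Z$ be a sufficiently large constant times $Hn^{1-\beta}$. For each probe $\xi=(x,\zeta)$ and each integer $|z|\le Z$, create the *gadget points*
$$\{x\}\times\big(10ze+Y(u(\zeta),F_{\xi,z})\big).$$
There are $O(Z\delta/\varepsilon)=O(H\delta n)=o(n)$ of them.

Put $k_1=K(k_0+A-C)$, which is $o(k)$. Let $M_0$ be the product of the coarse primes of $e_0$. For each integer $0\le z<M_0$, add $k-k_1$ copies of the *anchor* $(0,10ze)$. This adds $o(n)$ points if $\alpha<1$, and at most $\lceil n/2\rceil$ points if $\alpha=1$. Finally, pad the set to exactly $n$ points with one copy each of $(0,-10e),(0,-20e),\dots$.

We use the following consequence of Lemma 5.2. If $\|\theta(x)\|\le\delta$ at the sites of all our probes, then, since $\delta^{g+1}/\lambda=\delta^2$, each of them satisfies

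$$R_\xi(\varphi_\xi(\theta))=\sum_i a_i(\xi)\left(\frac{\varphi_{\xi_i}(\theta)}{\lambda}-\sigma_i\right)\pm O(H\delta^2).\tag{3}$$

*If the formula is satisfiable, then $r^*\le1$ for some $\sigma$.* Fix a satisfying assignment. Let $\kappa:\mathbb R^q\to\mathbb R$ be the affine function such that $\kappa(e_j)$ is the least nonnegative integer whose residues are the values of the coarse blocks of $e_j$. It has integer coefficients, $0\le\kappa(0)<M_0$, and $|\kappa(x)|\le Z$ at all our sites.

Likewise, for $j\le D$, let $w_j$ be the least nonnegative integer whose residues are the values of the fine blocks of $\xi_j$. Then $w_j=O(\delta^{3-g})$, so $\lambda w_j=O(\delta^2)$. The map $\theta\mapsto(\varphi_{\xi_j}(\theta))_{j\le D}$ vanishes at zero and has an invertible derivative there. Hence there is a fit $\theta_0$ of norm $O(\delta^2)$ with
$$\varphi_{\xi_j}(\theta_0)=\lambda w_j\qquad(j\le D).$$
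At all our sites, $\|\theta_0(x)\|=O(H\delta^2)\le\delta/(3m)$.

For every $i\le J$, let $w_i$ be the integer part of $\varphi_{\xi_i}(\theta_0)/\lambda$; this agrees with the definition above for $i\le D$. Let $\sigma_i$ be the fractional part, rounded down to a multiple of $H^{-4}$. By (3), the number $R_\xi(\varphi_\xi(\theta_0))$ is within $H^{-3}+O(H\delta^2)\le H^{-2}$ of the integer $b=\sum_i a_i(\xi)w_i$.

The reading $(\kappa(x),b)$ is allowed. For a basic probe $\xi_j$, we have $b=\Delta(\xi_j)w_j$. For $\xi_T$, the fine blocks decode correctly by Lemma 5.2. The coarse blocks decode correctly because $x\equiv e_j\pmod p$ implies $\kappa(x)\equiv\kappa(e_j)\pmod p$.

Now consider the fit $\theta=10\kappa e+\theta_0$. By Lemma 5.1(c), at least $k_0+A-C$ gadget points of each probe have residual norm at most 1. So do $k-k_1$ anchors. The total is at least $k$.

*If $r^*\le1+\varepsilon$ for some $\sigma$, then the formula is satisfiable.* Let $\theta$ have $k$ residual norms at most $1+\varepsilon$. At most $k-k_1$ of these belong to anchors or padding, so at least $k_1$ belong to gadget points. Each probe contributes points for at most one value of $z$, and so contributes at most $k_0+A+C$ points. If one probe contributed at most $k_0+C$, the total would be at most
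$$K(k_0+A+C)-A<k_1.$$
By Lemma 5.1(a) and (b), every probe $\xi=(x,\zeta)$ therefore has an integer $z_\xi$ such that the vector $v=\theta(x)-10z_\xi e$ satisfies $\|v\|\le\delta$ and $F_{\xi,z_\xi}(\psi_{u(\zeta)}(v))>0$.

Let $\kappa$ be the affine function that takes these integer values at $e_0,\dots,e_q$, and put $\theta_0=\theta-10\kappa e$. This fit has norm at most $\delta$ at each $e_j$, and so has norm $O(H\delta)<1$ at all our sites. It follows that $z_\xi=\kappa(x)$ and $\|\theta_0(x)\|\le\delta$ for every probe.

Since $F_{\xi,z_\xi}(\varphi_\xi(\theta_0))>0$, every probe has an allowed reading $(\kappa(x),b_\xi)$ with
$$|R_\xi(\varphi_\xi(\theta_0))-b_\xi|\le H^{-2}+AH\varepsilon/\lambda\le2H^{-2}.$$
For the basic probes, write $b_{\xi_i}=\Delta(\xi_i)w_i$. Then $w_i$ is an integer within $2H^{-2}$ of $\varphi_{\xi_i}(\theta_0)/\lambda-\sigma_i$. Substituting into (3), we find that the integers $b_\xi$ and $\sum_i a_i(\xi)w_i$ differ by $O(1/H)$. So they are equal.

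Give each coarse block $p$ of $e_j$ the value $\kappa(e_j)\bmod p$, and each fine block $p$ of $\xi_j$ the value $w_j\bmod p$. By the congruences used above, these are the values decoded by every $\xi_T$ with $p\in T$. Every clause lies within some $T$, and all readings are allowed, so the formula is satisfied.

*Running time.* To evaluate $F_{\xi,z}(y)$, we need only check the integer nearest to $R_\xi(y)$, which takes time polynomial in $\nu=O(\log n)$. Each instance is therefore built in $\tilde O(n)$ time. Scaling the responses by $m/\varepsilon$ makes all coordinates $O(\log n)$-bit integers.

There are $N^{4cJ}$ instances. We solve each one $O(\log n)$ times and take the majority answer. For large $t$, the total time is
$$\tilde O\big(N^{4cJ+(E-\gamma)t}\big)=O\big(N^{(E-3\gamma/4)t}\big)=O\big(2^{\nu(E-3\gamma/4)/(E-\gamma/2)}\big).$$
The ratio in the last exponent is less than 1 and does not depend on $h$. This contradicts Conjecture 1.1. ∎

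The theorem matches Theorem 4.4 when $\beta\le\alpha$. Taking $\beta=\alpha$ covers all smaller values of $\varepsilon$ as well, and gives the following match for Theorem 3.3.

**Corollary 5.4.** *Fix $q\ge0$, $m\ge2$ and a rational $0<\alpha\le1$, and let $k=\lceil n^\alpha/2\rceil$. Conjecture 1.1 implies that $r^*$ cannot be computed in $O(n^{q+1-\gamma}k^{D-q-1})$ time for any $\gamma>0$.*

### 5.3 From Residuals to Cylinders

**Theorem 5.5.** *Fix $q\ge1$ and $m\ge2$, and let $d=q+m$. Conjecture 1.1 implies that the radius of the thinnest cylinder around a $q$-flat containing $\lceil n/2\rceil$ of $n$ points in $\mathbb R^d$ cannot be computed in $O(n^{D-\gamma})$ time for any $\gamma>0$.*

*Proof:* Use the construction above with $\alpha=\beta=1$, so that $E=D$ and $\varepsilon=1/n$. There are no coarse blocks, and the fit built from a satisfying assignment has $\kappa=0$. We make three changes.

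1. Divide the $k-k_1$ anchors evenly among the $q+1$ positions $(e_j,0)$.
2. Multiply all sites by $n$.
3. Pad with the points $n^{dq+1}(i,i^2,\dots,i^d)$, for $i=1,2,\dots$, in place of the earlier padding.

A cylinder of radius 1 contains at most $q+1$ padding points. Indeed, before scaling, any $q+2$ of them span a nondegenerate integer simplex of diameter $O(n^d)$, so one of them is at distance $\Omega(n^{-dq})$ from any given $q$-flat.

If the formula is satisfiable, then for some $\sigma$ the graph of the stretched fit is the axis of a cylinder of radius 1 that contains $k$ points.

Conversely, suppose a cylinder of radius 1 contains $k$ points. There are only $o(n)$ gadget points, so it contains all $q+1$ anchor positions. Its axis is then the graph of a fit with slope $O(1/n)$ and intercept $O(1)$, which is far from every padding point. The points in the cylinder have residual norms at most $1+O(n^{-2})\le1+\varepsilon$, and at least $k_1$ of them are gadget points. As shown above, this implies that the formula is satisfiable.

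A uniform scaling makes the coordinates integers, and the running time analysis is unchanged. ∎

For lines in $\mathbb R^3$ we have $D=4$. Under SETH, the exponent of Corollary 3.4 is therefore optimal for the median, while Corollary 4.5 approximates the same cylinder in $\tilde O(n/\varepsilon^4)$ time.

## A Cancelling the Curvature

*Proof of Lemma 5.1:* Points placed along a ray in direction $u$ can only produce a count that increases with $\psi_u$. We therefore add a steep linear term to $F$, and cancel it using points on other rays.

Fix a finite, centrally symmetric set $U$ of rational unit vectors that contains the coordinate directions. Choose it so that, for each $a\le g$, the powers $\langle w,v\rangle^a$ with $w\in U$ span the homogeneous polynomials of degree $a$ in $v$. This is possible because powers of linear forms span these spaces, and rational points are dense on the sphere.

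We claim that there are polynomials $\Phi_w$ of degree at most $g$, with coefficients bounded independently of $u$, such that $\Phi_w(0)=0$, $\Phi_w'(0)\ge1$, and

$$2\psi_u(v)+\sum_{w\in U}\Phi_w(\psi_w(v))=O(\|v\|^{g+1}).\tag{4}$$

Start with every linear coefficient equal to 1; by symmetry, the linear parts of these terms sum to zero. Increase the coefficients of suitable coordinate directions to cancel $2\langle u,v\rangle$. Then, for $a=2,\dots,g$ in turn, cancel the terms of degree $a$ by adding multiples of
$$\psi_w(v)^a=\langle w,v\rangle^a+O(\|v\|^{a+1}).$$
This leaves the lower degrees unchanged, and proves the claim.

Associate the function $G(s)=2s/\varepsilon+F(s)$ with the direction $u$, and the function $G(s)=\Phi_w(s)/\varepsilon$ with each direction $w\in U$. For small $\delta$, each function is increasing on $[-2\delta,2\delta]$, with slope between $1/(2\varepsilon)$ and $O(1/\varepsilon)$. For each of these $|U|+1$ pairs $(w,G)$, place a point at $(1+s)w$ for every $s\in[-2\delta,2\delta]$ at which $G(s)$ is an integer. This gives $O(\delta/\varepsilon)$ points.

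We compute these points by bisection, and round every point of the construction to the grid, moving it by at most $\varepsilon$ in all. Let $\|v\|\le\delta$ and $r\in[1,1+\varepsilon]$. The point with parameter $s$ is counted if $s\le\psi_w(v)-3\varepsilon$, and is not counted if $s>\psi_w(v)+3\varepsilon$. So the pair $(w,G)$ contributes
$$G(\psi_w(v))-G(-2\delta)\pm O(1).$$
We sum over the pairs and apply (4), noting that $\delta^{g+1}/\varepsilon=\delta$. The count is $b+F(\psi_u(v))\pm O(1)$, where $|b|=O(\delta/\varepsilon)$ and $b$ does not depend on $v$. By adding copies of the origin, which are always counted when $\|v\|\le\delta$, we replace $b$ by a nonnegative integer $b_0=O(\delta/\varepsilon)$ that does not depend on $u$ or $F$ either.

Finally, let $W=O(\delta/\varepsilon)$ be a uniform upper bound on the number of points placed so far. Add $W$ copies of each of the $2m$ points at distance $1-\delta/(2m)$ from the origin on the coordinate axes, and set $k_0=2mW+b_0$. Part (b) is immediate. If $\|v\|\le\delta/(3m)$, then all the new points are counted, which gives (c).

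Conversely, if all the new points are counted, then each coordinate of $v$ is at most $\delta/(2m)+2\varepsilon$ in absolute value, and so $\|v\|\le\delta$. Thus, if $\|v\|>\delta$, the count is at most $(2m-1)W+W\le k_0$, which gives (a). ∎
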